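# The Optimal Decisions in Bellman's Scalar Recurrence

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study the decisions $q$ that attain the maximum, stage by stage, in the recurrence

$$u_N=\max_q\Big[b(q)+\sum_{i=1}^k a_i(q)\,u_{N-i}\Big],\qquad N=1,2,\dots, \tag{1}$$

where $u_0,u_{-1},\dots,u_{1-k}$ are given. Throughout, $q$ ranges over a finite set, and the $a_i(q)$ are positive with sum one.

Bellman [1] writes down (1) as a companion to his vector recurrence and does not return to it. His theorem concerns the values, but he later reads it as saying that the policy also approaches a steady state. We ask what the maximizing decisions in (1) actually do, and how the answer depends on the order $k$.

The question is sharpest when $b=0$, $u_0=1$, and the earlier values vanish. Each $q$ is then a loaded die with faces $1,\dots,k$, and $u_N$ is the best chance of making a running total hit $N$ exactly. We call this the *landing problem*.

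The dividing line lies between three faces and four. For $k\le3$ the decisions are eventually periodic or follow an irrational rotation, and for rational data one can decide whether a given decision is ever needed. For $k=4$ there is an open set of *pairs* of dice in which almost every pair has an optimal sequence of positive entropy. With arbitrarily many rational four-sided dice, it is undecidable whether a given die is ever needed.

The convergence of the values is classical; see White [2] and Schweitzer and Federgruen [3]. Examples for the vector recurrence in which the decisions oscillate forever go back to Brown [4] and Bather [5]. The closest work on scalar equations concerns solvency games, where steps may go in both directions. Berger, Kapur, Schulman and Vazirani [6] showed that optimal play in these games need not become constant, and Guilmant, Luca, Mayr, Ouaknine and Worrell [7] study periodic and aperiodic optimal play.

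On the algorithmic side, the optimal decision at a given horizon is an EXPTIME-complete problem for general Markov decision processes [8], and reachability for two-dimensional Bellman operators is decidable when there are no end components [9]. Scalar recurrences can simulate circuits if their order grows with the circuit [10]. We know of no earlier result locating the order at which (1) becomes undecidable, or giving decisions of positive entropy on a set of positive measure. Borrowed methods are credited where they are used.

**2. Statement of Results.** We assume that $k\ge2$ and that, for all $q$,

$$a_i(q)>0\quad(i=1,\dots,k),\qquad \sum_{i=1}^k a_i(q)=1. \tag{1}$$

A *die* is a vector satisfying (1). Let $Q_N$ be the set of decisions that are optimal at stage $N$, that is, attain the maximum in (1.1). A *block* of a sequence is a string of consecutive terms. For a given decision $q$ we consider two questions.

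I. Is $Q_N=\{q\}$ for some $N$?

II. Is $Q_N=\{q\}$ for infinitely many $N$?

**Theorem 1.** *In the landing problem with at least two distinct $k$-sided dice, no die is optimal at $k$ consecutive stages.*

**Theorem 2.** *Let $k\le3$, with arbitrary $b(q)$ and arbitrary initial values. Either $Q_N$ is eventually periodic, or*

$$Q_N=\chi(N\alpha+\beta)\quad\text{for all large }N, \tag{2}$$

*where $\alpha$ is irrational and $\chi$ is a function on $\mathbb R/\mathbb Z$ that is locally constant outside a finite set. In both cases the sequence has $O(n)$ distinct blocks of length $n$. For rational data, Questions I and II are decidable.*

The next two theorems are our main results.

**Theorem 3.** *In the six-dimensional space of pairs of four-sided dice there is a non-empty open set in which Lebesgue almost every pair has the following property. The landing problem has a unique optimal die at every stage, and for every $n$ the sequence of optimal dice has at least $2^n$ distinct blocks of length $8n$.*

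**Theorem 4.** *Fix $k\ge4$. For the landing problem with an arbitrary finite set of rational $k$-sided dice, Questions I and II are undecidable. Question I is $\Sigma^0_1$-complete and Question II is $\Pi^0_2$-complete.*

**Corollary.** *In the landing problem with two or more rational $k$-sided dice, whether discarding a given die lowers $\lim u_N$ is decidable for $k\le3$ and undecidable for each $k\ge4$.*

**3. Preliminaries on Tail Polynomials.** Put

$$t_j(q)=\sum_{i>j}a_i(q),\qquad P_q(z)=\sum_{j=0}^{k-1}t_j(q)z^j,\qquad m(q)=P_q(1)=\sum_i i\,a_i(q).$$

Condition (2.1) says exactly that $1=t_0>t_1>\dots>t_{k-1}>0$. Let $r=\max_q b(q)/m(q)$ and $g(q)=rm(q)-b(q)\ge0$. Call $q$ *efficient* if $g(q)=0$.

With $d_N=u_N-u_{N-1}-r$, the amount by which $q$ falls short of the maximum in (1.1) is

$$s_N(q)=g(q)+\sum_{j=0}^{k-1}t_j(q)\,d_{N-j}. \tag{1}$$

Thus (1.1) reads $\min_q s_N(q)=0$. The following lemma is standard, cf. [2], [3].

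**Lemma 1.** *The sequence $u_N-Nr$ converges geometrically. From some stage $N_0$ on, only efficient decisions are optimal. For rational data $N_0$ is computable.*

*Proof.* The numbers $v_N=u_N-Nr$ satisfy (1.1) with $-g$ in place of $b$. Let $\mu_N$ and $M_N$ be the least and greatest of $v_{N-k+1},\dots,v_N$. Since $\min g=0$, the intervals $[\mu_N,M_N]$ are nested.

Let $\delta=\min a_i(q)$. Using an efficient decision gives $v_{N+j}\ge\mu_N+\delta^j(M_N-\mu_N)$ for $j\ge1$. Hence $M_{N+k}-\mu_{N+k}\le(1-\delta^k)(M_N-\mu_N)$. Finally, a decision optimal at stage $N+1$ has $g(q)\le M_N-\mu_N$. ∎

In the landing problem $r=0$ and every die is efficient. Also $d_0=1$, and $d_N=0$ for $N<0$. With $D(z)=\sum d_Nz^N$, equation (1) becomes

$$P_q(z)D(z)=S_q(z),\qquad\text{where } S_q(z)=1+\sum_{N\ge1}s_N(q)z^N. \tag{2}$$

When constructing dice, we may ignore the requirement that the $t_j$ decrease.

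**Lemma 2.** *Let the $P_q$ be finitely many polynomials of degree $k-1$ with constant term $1$ and positive coefficients. There is a unique series $D$ with constant term $1$ such that, for each $N\ge1$, the least coefficient of $z^N$ among the products $P_qD$ is zero. For small $\rho>0$ the $P_q(\rho z)$ are the tail polynomials of dice. In their landing problem, $q$ is optimal at stage $N$ exactly when the coefficient of $z^N$ in $P_qD$ vanishes.*

*Proof.* The condition determines each coefficient of $D$ from the earlier ones. Take $\rho$ smaller than all the ratios $t_j(q)/t_{j+1}(q)$. Replacing $z$ by $\rho z$ makes the coefficients of each $P_q$ decrease, and multiplies the coefficient of $z^N$ in each product by $\rho^N$. ∎

**4. Proof of Theorem 1.** By (3.2), any two dice $A,B$ satisfy

$$P_AS_B=P_BS_A. \tag{1}$$

Call a stage *neutral* if every die is optimal there. Suppose that $A$ is optimal at stages $n-k+1,\dots,n$. The coefficient of $z^n$ in (1) gives $\sum_j t_j(A)s_{n-j}(B)=0$ for every $B$. All terms are non-negative, so these $k$ stages are neutral.

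If the $k-1$ stages preceding $N$ are neutral, then (1) gives $s_N(A)=s_N(B)$ for all $A,B$. If the $k-1$ stages following $N\ge1$ are neutral, it gives $t_{k-1}(A)s_N(B)=t_{k-1}(B)s_N(A)$. Some die is optimal at stage $N$, so in either case $N$ is neutral.

Therefore all stages are neutral. This means that $P_qD=1$ for every $q$, so all the dice coincide. ∎

**5. Proof of Theorem 2.** By Lemma 1 we may start at stage $N_0$ and keep only the efficient decisions, since the earlier stages can be computed directly.

If $k=2$, then $d_N=-\min_q t_1(q)d_{N-1}$. The $d_N$ vanish or alternate in sign, and $Q_N$ depends only on that sign. Thus $Q_{N+2}=Q_N$ for $N\ge N_0$.

If $k=3$, the vector $(d_{N-2},d_{N-1})$ evolves under the map

$$F(x,y)=\Big(y,\,-\min_q\big[t_2(q)x+t_1(q)y\big]\Big). \tag{1}$$

If this vector is zero, $Q_N$ is constant. Otherwise $Q_N$ depends only on its ray, and is locally constant outside finitely many *switching rays*. We pass to the circle of rays, as Lagarias and Rains [11] do for area-preserving maps with two pieces.

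For fixed $y$, the minimum in (1) is an increasing bijection of $x$. Hence $F$ induces a homeomorphism $f$ of the circle. Each linear piece of $F$ has positive determinant $t_2(q)$. So on each of finitely many closed arcs, $f$ agrees with an analytic orientation-preserving diffeomorphism, and $\log f'$ has bounded variation.

We use Denjoy's theorem in the following form [12, Ch. VI]: an orientation-preserving, piecewise $C^1$ circle homeomorphism with $\log f'$ of bounded variation and no periodic point is topologically conjugate to an irrational rotation. If $f$ has no periodic point, this gives (2.2). A block of length $n$ is then determined by the position of one point relative to $O(n)$ points of the circle, so there are $O(n)$ blocks.

Suppose instead that $h=f^p$ has a fixed point. A ray not fixed by $h$ lies in a complementary arc of the fixed set. Its iterates under $h$ move strictly monotonically toward one end of that arc. Once they have passed the last switching ray before that end, the set of optimal decisions stays constant. Hence $Q_N$ eventually has period $p$.

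For rational data this description is effective once $p$ is known. The fixed set is semialgebraic over the rationals, so Tarski's decision procedure finds the arc and its ends. We then iterate until the last switching ray has been passed, and do this for each residue of $N$ modulo $p$.

It remains to answer Questions I and II without knowing which case holds. Let $U$ be the open set of rays at which the given decision is the only optimal one. If $U$ is empty, only the stages before $N_0$ matter. Otherwise, for $p=1,2,\dots$, use Tarski's procedure to test whether

(a) $f^p$ has a fixed point;

(b) $U,f^{-1}U,\dots,f^{-p}U$ cover the circle.

If (a) never holds, every forward orbit is dense, and compactness gives (b) for some $p$. So the search ends. In case (a) we compute the whole sequence $Q_N$ as above. In case (b) both questions have the answer yes. ∎

**6. Proof of Theorem 3.** We perturb a periodic pattern that has a tie at every fourth stage, and obtain a tent map. This mechanism is familiar in piecewise smooth dynamics [13]. Here the initial values are prescribed, so we must also control how that single orbit depends on the dice.

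Let $\varepsilon>0$ be small and fixed, and put

$$\begin{aligned}
P_A&=1+\varepsilon^2\kappa_1z+(\tfrac32+\varepsilon^2\kappa_2)z^2+3\varepsilon\theta z^3,\\
P_B&=1+(3+\varepsilon^2\kappa_3)z+(1+\varepsilon^2\kappa_4)z^2+\big(3+\varepsilon(7-20\theta)+\varepsilon^2\kappa_5\big)z^3,
\end{aligned} \tag{1}$$

where $\frac1{10}<\theta<\frac15$ and $1<\kappa_i<2$. The six coefficients are an invertible affine function of the six parameters, and one value of $\rho$ in Lemma 2 serves for all of them. The resulting pairs of dice therefore fill an open set. By Fubini's theorem, it suffices to fix the $\kappa_i$ and treat almost every $\theta$.

Write $t_j(q)$ for the coefficients in (1). At stage $N$, die $q$ *offers* the value $-\sum_{j=1}^3t_j(q)d_{N-j}$. The larger offer is $d_N$, and a die making that offer is optimal.

*The return map.* Say that the $n$th *state* is $(\xi,\eta)$ if $(d_{4n+1},d_{4n+2},d_{4n+3})$ is a positive multiple of

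$$\big(\varepsilon\eta,\ -1,\ \varepsilon(12\theta-\xi)\big). \tag{2}$$

Let $\mathcal R=[\frac12,\frac{16}5]\times[-4,4]$. All the $O$-estimates below are uniform on $\mathcal R$ and in the parameters, and hold also for first derivatives in $\xi,\eta,\theta$. This is because the offers are polynomials in all the variables, including $\varepsilon$, and the normalizing denominators stay away from zero.

The first three stages use $A,B,A$ and give

$$d_1=O(\varepsilon^2),\qquad d_2=-1+O(\varepsilon^2),\qquad d_3=-3\varepsilon\theta+O(\varepsilon^2).$$

At the third stage $B$ offers only $-\varepsilon(7-20\theta)+O(\varepsilon^2)$. Thus the initial state is

$$\xi_0=15\theta+O(\varepsilon),\qquad \eta_0=O(\varepsilon), \tag{3}$$

which lies in $\mathcal R$.

Starting from (2) with $(\xi,\eta)\in\mathcal R$, the next offers are as follows, up to terms $O(\varepsilon^2)$.

| Stage | Offer of $A$ | Offer of $B$ |
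|---|---|---|
| $4n+4$ | $\frac32$ | $1+O(\varepsilon)$ |
| $4n+5$ | $\varepsilon(\frac32\xi-15\theta)$ | $-\frac32+O(\varepsilon)$ |
| $4n+6$ | $-\frac94$ | $-\frac32-\varepsilon(\frac32\xi-9\theta)$ |
| $4n+7$ | $\frac32\varepsilon(12\theta-\frac32\xi)$ | $\frac32\varepsilon(12\theta-7+2\xi)$ |

The first three choices are $A,A,B$. According to the die used at stage $4n+7$, the next state is

$$\xi'=\begin{cases}\frac32\xi+O(\varepsilon)&\text{for }A,\\ 7-2\xi+O(\varepsilon)&\text{for }B,\end{cases}\qquad \eta'=\xi-10\theta+O(\varepsilon). \tag{4}$$

The optimal die is the one giving the smaller $\xi'$. The tent map $\min(\frac32\xi,\,7-2\xi)$ sends $[\frac12,\frac{16}5]$ onto $[\frac35,3]$. Hence, for small $\varepsilon$, every state lies in $\mathcal R$.

*Dependence on $\theta$.* For $n\ge1$, let $\omega_n$ be the optimal die at stage $4n+3$, taking $A$ in a tie. For a word $w$ of length $n$, let $\Theta_w$ be the set of $\theta$ with $\omega_1\cdots\omega_n=w$. Following the branches of (4) prescribed by $w$ defines rational functions $\xi_w(\theta)$ and $\eta_w(\theta)$, which give the $n$th state on $\Theta_w$. For prescribed decisions, $d_N$ is a polynomial in $\theta$ of degree at most $N$. Therefore

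$$\xi_w=12\theta+\frac{d_{4n+3}}{\varepsilon\,d_{4n+2}}$$

has degree at most $4n+3$.

Let a dot denote $d/d\theta$. We claim that on $\Theta_w$

$$|\dot\xi_w|\ge10\cdot2^{n/2},\qquad |\dot\eta_w|\le2|\dot\xi_w|. \tag{5}$$

For $n=0$ this follows from (3). If it holds at one step, then either branch of (4) gives

$$|\dot\xi'|\ge\big(\tfrac32-O(\varepsilon)\big)|\dot\xi|\ge\sqrt2\,|\dot\xi|,\qquad |\dot\eta'|\le\big(2+O(\varepsilon)\big)|\dot\xi|\le2|\dot\xi'|.$$

This proves (5), for an $\varepsilon$ independent of $n$.

The same computation shows that $\xi_{wA}-\xi_{wB}$ has derivative of modulus at least $(\frac72-O(\varepsilon))|\dot\xi_w|>0$ on $\Theta_w$. Being rational, it has only finitely many zeros there. Hence ties occur for only countably many $\theta$.

*Counting blocks.* On $\Theta_w$ the function $\xi_w$ takes values in an interval of length less than $3$, and takes each at most $4n+3$ times. Thus $\int_{\Theta_w}|\dot\xi_w|\,d\theta\le3(4n+3)$, and (5) gives

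$$\operatorname{meas}\Theta_w\le(4n+3)\,2^{-n/2}. \tag{6}$$

Let $W$ be a set of fewer than $2^n$ words of length $2n$. By (6), the $\theta$ for which $\omega$ is a concatenation of words from $W$ form a set of measure at most

$$|W|^l\,(8nl+3)\,2^{-nl}$$

for every $l$. This tends to zero as $l\to\infty$, and there are countably many pairs $(n,W)$. So for almost every $\theta$ and every $n$, the sequence $\omega$ has at least $2^n$ blocks of length $2n$. These yield $2^n$ blocks of length $8n$ in the full sequence of decisions. ∎

**7. Proof of Theorem 4.** We first express a computation as a periodic succession of simple plane maps. The coding of tapes by points follows Moore [14] and Koiran, Cosnard and Garzon [15]. Recording the history to make the steps invertible is the device of Bennett [16].

We use Turing machines whose head stands between two cells. Each state prescribes a direction. In one step the head crosses the adjacent cell in that direction, reads and rewrites it, and changes state. Such a machine simulates an ordinary one by recrossing a cell whenever it must turn around.

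The machine starts on a blank tape, never stops, and never re-enters its initial state. Some of its other states are *marked*. It is standard that entering a marked state is a $\Sigma^0_1$-complete property, and that doing so infinitely often is $\Pi^0_2$-complete.

Call the following maps *elementary*:

$$(x,y)\mapsto\big(x+\max(\ell,\ell'),\,y\big), \tag{1}$$

$$(x,y)\mapsto(x,\,y+cx). \tag{2}$$

Here $\ell,\ell'$ are affine functions of $x,y$. Their coefficients, their constant terms, and $c$ are rationals of modulus at most $\frac14$.

**Lemma 3.** *From a machine one can compute elementary maps $E_1,\dots,E_p$, a rational point $(x_1,y_1)$, and a rational $\gamma>0$ with the following properties. The first map is $E_1(x,y)=(x+\max(0,-x/4),\,y)$. For $j\ge1$ let $n(j)\in\{1,\dots,p\}$ be congruent to $j$ modulo $p$, and put $(x_{j+1},y_{j+1})=E_{n(j)}(x_j,y_j)$. Then:*

(a) *$|x_j|,|y_j|\le\frac14$ for all $j$.*

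(b) *Among the $j$ with $n(j)=1$, the number $x_j$ is never zero. It is negative at least once, or infinitely often, exactly when the machine enters a marked state at least once, or infinitely often.*

(c) *$y_j\le y_1-\gamma$ whenever $n(j)=1$ and $j>1$.*

*Proof.* Until the last step we ignore the bound on constant terms.

*Step 1: a group of maps.* Let $G$ be the group generated by the maps $(x+\phi(y),y)$ and $(h(x),y)$, and by the same maps with the coordinates exchanged. Here $\phi$ and $h$ are continuous and piecewise affine, with finitely many rational pieces, and $h$ is an increasing bijection. We show that every element of $G$ is a composition of elementary maps. The generators are closed under inversion, so it suffices to treat them.

Powers of elementary maps give all rational linear shears along either axis, and hence the quarter turn and its powers. They also give $(x+\phi(y),y)$ when $\phi$ is affine or has a single convex corner. Conjugation by the half turn gives concave corners, and composition then gives every $\phi$.

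Next, every positive rational is a product of rationals close to $1$, which may all be taken on the same side of $1$. So we obtain $h(x)=\sigma x$ for $\sigma>0$, and $h(x)=\max(x,\sigma x)$ for $\sigma\ge1$. Conjugation by the half turn and composition with translations give every $h$ with one corner. Induction on the number of corners gives every $h$. Conjugation by the quarter turn gives the remaining generators.

*Step 2: moving rectangles.* Consider finite families of closed rational rectangles with sides parallel to the axes. Call a family *admissible* if its members are disjoint and any two of their $x$-projections are equal or disjoint. Given admissible families $(R_i)$ and $(R_i')$ with the same index set, we claim that some element of $G$ maps each $R_i$ onto $R_i'$ by an increasing affine map in each coordinate.

A vertical shear, constant on each $x$-projection, makes all the $y$-projections of an admissible family disjoint. A horizontal shear then makes the $x$-projections disjoint as well. Both act on each rectangle by translation, so we may assume that both families have disjoint projections on both axes. Now a map $(h_1(x),h_2(y))$ gives each $R_i$ the size of $R_i'$. A vertical shear brings it to the right height, and a horizontal shear brings it into place.

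*Step 3: coding the machine.* Regard the two halves of the tape as stacks. Add two *filler* letters, and let the state also record which stack was last written.

A step now pops a letter from the stack in the prescribed direction. For an ordinary letter, the machine pushes its replacement on the other stack and changes state as before. A filler is discarded, and the original state is kept. In both cases the machine then pushes on the other stack a word of fillers, of fixed length, naming the rule just used, that is, the pair of state and letter. Only finitely many fillers are present at any time, so every step of the original machine is eventually performed.

Number the letters $0,\dots,\nu-1$, with $0$ the blank. Code a stack or word $e_1e_2\cdots$, read from the top, by $\sum_j2e_j(2\nu)^{-j}$. To a word $w$ of length $l$ assign the closed interval $I_w\subset[0,1]$ of length $(2\nu)^{-l}$ that begins at its code. Pushing $w$ maps $[0,1]$ affinely onto $I_w$, and distinct words of equal length have disjoint intervals.

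Give the states $\sigma$ distinct non-zero even integers $c_\sigma$, negative exactly for the marked states and largest for the initial state. Code a configuration by the point of $[c_\sigma,c_\sigma+1]^2$ obtained by adding $c_\sigma$ to the codes of its two stacks.

Each rule maps a strip of one square onto a strip of another, or of the same square, by an increasing affine map in each coordinate. The domains in any square are disjoint parallel strips. So are the images, because the new state identifies the stack just written and the top of that stack names the rule. By Step 2, a single $\Phi\in G$ performs every step of the machine.

*Step 4: scaling.* Since $E_1\in G$, Step 1 lets us write $\Phi E_1^{-1}=E_p\cdots E_2$. Start from the code of the initial configuration. Then (b) holds, and (c) holds with $1$ in place of $\gamma$. The configurations lie in finitely many squares, so all the intermediate points have a computable bound.

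Finally, rescale the plane by a small rational factor $\gamma$. This multiplies all points and constant terms by $\gamma$, and leaves the other coefficients unchanged. It gives (a), (c), and the bound on the constant terms. ∎

**8. Proof of Theorem 4 (Continued).** We now turn these maps into dice. First we construct a recurrence in which different linear forms are allowed at different stages. Then we arrange that allowing all the forms at every stage changes nothing.

*A sequence of forms.* Define $w_N$ for $N\ge-2$ by

$$\begin{aligned}
(w_{-2},w_{-1},w_0)&=(0,0,1),\\
(w_{4j-2},w_{4j-1},w_{4j})&=(1+x_j,\ 1-x_j-y_j,\ 1+y_j)&&(j\ge1),\\
w_{4j+1}&=-3&&(j\ge0).
\end{aligned} \tag{1}$$

The entries in the second line are at least $\frac12$. Put $n(0)=p+1$. The stage $N=4j+i$, with $1\le i\le4$, has *type* $(n(j),i)$ and *window* $X=(X_1,\dots,X_4)=(w_{N-3},\dots,w_N)$. Let $\Sigma=X_1+X_2+X_3+X_4$.

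For $j\ge1$, write $x,y,x',y'$ for $x_j,y_j,x_{j+1},y_{j+1}$. The windows are shown below. The last column will be explained shortly.

| $i$ | Window | $\Sigma$ | Exponents |
|---|---|---|---|
| 1 | $(1+x,\ 1-x-y,\ 1+y,\ -3)$ | $0$ | $(n,-n,n,-K)$ |
| 2 | $(1-x-y,\ 1+y,\ -3,\ 1+x')$ | $x'-x$ | $(-n,n,-K,n^+)$ |
| 3 | $(1+y,\ -3,\ 1+x',\ 1-x'-y')$ | $y-y'$ | $(n,-K,n^+,-n^+)$ |
| 4 | $(-3,\ 1+x',\ 1-x'-y',\ 1+y')$ | $0$ | $(-K,n^+,-n^+,n^+)$ |

Attach to each type the single form $\Sigma$, with the following exceptions.

If $E_n$ has the form (7.1), attach to type $(n,2)$ the two forms $\Sigma-\ell$ and $\Sigma-\ell'$. They are made linear in $X$ by the substitutions

$$x=-X_1-X_2-\tfrac23X_3,\qquad y=X_2+\tfrac13X_3,\qquad 1=-\tfrac13X_3.$$

After substitution, the coefficients of $\ell$ and $\ell'$ have modulus at most $\frac12$.

If $E_n$ has the form (7.2), attach to type $(n,3)$ the form $\Sigma+c(X_3+\frac13X_2)$.

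To the initial types $(p+1,1)$, $(p+1,2)$ and $(p+1,3)$ attach, respectively,

$$\Sigma+2X_3,\qquad \Sigma+(1-x_1)X_2,\qquad \gamma X_1+\tfrac13(2-y_1+\gamma)X_2+X_3+X_4. \tag{2}$$

All these forms have four positive rational coefficients. Substitution shows that, at every stage, the least value of the forms attached to its type is zero.

*Separating the types.* We store the type in the orders of magnitude of the terms. Let $K=3p+4$, and for $j\ge0$ put

$$(e_{4j-2},e_{4j-1},e_{4j},e_{4j+1})=\big(n(j),-n(j),n(j),-K\big).$$

The number $n^+=n(j+1)$ is determined by $n=n(j)$. It is $n+1$ for $n<p$, and $1$ for $n=p$ or $p+1$. So the four exponents in a window depend only on its type. They are listed in the last column of the table, which is valid also for $j=0$.

For a large integer $\lambda$, replace $w_N$ by $\lambda^{e_N}w_N$. Replace each form $\sum c_hX_h$ by $\sum c_h\lambda^{-\bar f_h}X_h$, where $\bar f$ is the exponent vector of its type $(\bar n,\bar\imath)$. At a stage $4j+i$ of type $(n,i)$, with exponent vector $f$ and original window $X$, the new form has the value

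$$\sum_{h=1}^4c_h\,\lambda^{f_h-\bar f_h}X_h. \tag{3}$$

If the two types agree, this is the old value. The types $(p,4)$ and $(p+1,4)$ have the same form and the same exponents, and we identify them. We claim that (3) is strictly positive whenever the types differ.

Exactly one entry of $X$ is negative, and it equals $-3$. Take $\lambda$ greater than six times the ratio of the largest to the smallest coefficient in all the original forms. It then suffices to find an entry $X_h\ge\frac12$ whose exponent in (3) exceeds that of the negative entry.

If $i\ne\bar\imath$, the negative entry has exponent at most $-K+p+1=-2p-3$. Every other entry has exponent at least $-2p-2$, and one of these entries is at least $\frac12$.

If $i=\bar\imath$, the negative entry has exponent $0$, and there are four cases.

* If $i\le3$ and $n>\bar n$, use $w_{4j}$, whose exponent is $n-\bar n$.
* If $i\le2$ and $n<\bar n$, then $j\ge1$. Use $w_{4j-1}$, whose exponent is $\bar n-n$.
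* If $i\ge3$ and $n^+\ne\bar n^+$, then $w_{4j+2}$ and $w_{4j+3}$ have opposite non-zero exponents. Use the one with the positive exponent.
* There remains $i=3$, $n=p$, $\bar n=p+1$. By (2), the value (3) is $\gamma\lambda^{-1}X_1+(y_1-\gamma-y_{j+1})$. This is positive by Lemma 3(c).

This proves the claim.

*The dice.* Divide each new form by its coefficient of $X_4$. It becomes $X_4+t_1X_3+t_2X_2+t_3X_1$, and we associate with it the polynomial $1+t_1z+t_2z^2+t_3z^3$. By the claim,

$$D(z)=\sum_{N\ge0}\lambda^{e_N-e_0}w_Nz^N$$

is the series of Lemma 2 for these polynomials. With rational $\rho$, that lemma supplies rational four-sided dice.

Let $q^*$ be the die that comes from the alternative $-x/4$ in $E_1$. It can be optimal only at the stages $4j+2$ with $n(j)=1$. At such a stage it is the only optimal die if $x_j<0$, and it is not optimal if $x_j>0$. By Lemma 3(b), Questions I and II for $q^*$ are equivalent to the two questions about the machine.

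For $k>4$, multiply every polynomial by $(1+z)^{k-4}$ and divide $D$ by the same factor before applying Lemma 2. The products $P_qD$ are unchanged. Finally, $Q_N$ is computable from $N$ and the dice, so the two questions do belong to $\Sigma^0_1$ and $\Pi^0_2$. This proves Theorem 4. ∎

*Proof of the Corollary.* Let $u_N'\le u_N$ be the values after the die $q$ is discarded. If $Q_N$ is never $\{q\}$, then $u'=u$.

Otherwise $u_N>u_N'$ at the first stage with $Q_N=\{q\}$. At each later stage, using the die that is optimal for $u'$ shows that $u_N-u_N'$ is at least a positively weighted average of its $k$ predecessors. So the difference is positive at $k$ consecutive stages, and never afterwards falls below the least of these values. Hence the limits differ exactly when Question I has the answer yes, and Theorems 2 and 4 apply. ∎

**9. Discussion.** These results concern exact optimality. By Lemma 1 and (3.1), the advantage of one efficient decision over another decays geometrically with $N$, and for rational dice the limit in the Corollary can be computed to any accuracy.

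The open set in Theorem 3 lies in the space of dice, with $b=0$. If the rewards are also perturbed generically, only one decision remains efficient, and Lemma 1 gives a steady state. In the landing problem, however, all dice are efficient automatically.

The dice we construct are heavily loaded, and the number of dice in Theorem 4 grows with the machine. We do not know whether Questions I and II are decidable for two four-sided dice.

**10. The Underlying Decision Processes.** Consider a player who is $N$ squares from a goal. The player chooses a die, throws it, and advances by the number shown. Reaching the goal wins, and passing it loses. Conditioning on the first throw gives the landing problem, and $Q_N$ is the set of best dice at distance $N$. The same equation describes filling an order for exactly $N$ items with machines that produce batches of random size.

Bellman assumes positive rewards, and this does not affect the conclusions. If $u_N$ solves the landing problem, then $u_N+N$ solves (1.1) with $b(q)=m(q)>0$ and has the same optimal decisions.

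The examples also fit the hypotheses of his theorem on the vector recurrence

$$f_N(i)=\max_q\Big[b_i(q)+\sum_{j=1}^4a_{ij}(q)f_{N-1}(j)\Big],\qquad i=1,\dots,4. \tag{1}$$

For a four-sided die $q$, let $C(q)$ have first row $(a_1(q),\dots,a_4(q))$, ones just below the diagonal, and zeros elsewhere. Put

$$a_{ij}(q)=\tfrac12C_{ij}(q)+\tfrac18,\qquad b_i(q)=1,\qquad f_0=(1,0,0,0).$$

These matrices are stochastic, their entries are at least $\frac18$, and they differ only in the first row. By induction, $f_N$ differs from $2^{-N}(u_N,u_{N-1},u_{N-2},u_{N-3})$ by a multiple of $(1,1,1,1)$. The optimal decisions in the first state at horizon $N$ are therefore exactly $Q_N$.

Thus, in a four-state process satisfying the assumptions of [1], two alternatives in a single state can produce a sequence of optimal decisions with positive entropy.
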